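\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\vJ}{\mathbf{J}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vlam}{\boldsymbol{\lambda}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\vchi}{\boldsymbol{\chi}}
\newcommand{\RR}{\mathbb{R}}
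\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\feas}{\mathrm{feas}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{A Short Complexity Proof for Convex (Strongly) Concave\\ Minimax Problems with Functional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax problems with functional constraints appear in fair learning and robust decision making. Xu and Ying showed that an $\eps$-KKT point and a primal $\eps$-optimal solution can be found with $\tilde{\cO}(\eps^{-1})$ first-order oracle calls in the convex-strongly-concave case, and with $\tilde{\cO}(\eps^{-3/2})$ calls in the convex-concave case. We give a short, self-contained proof that $\cO(\eps^{-1})$ calls suffice in both cases, under the same assumptions. We apply a known anchored extragradient iteration to the KKT system and test its potential inequality at a Slater point instead of at a solution. This bounds the multipliers, the residual, and the step sizes together, with no duality theory. The appendix also recovers the complexity orders of Xu and Ying for their own augmented Lagrangian method.
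\end{abstract}

\section{Introduction}
Minimax problems model decisions made against an adversary, and large instances are usually solved by first-order methods. When the feasible sets are described by nonlinear inequalities, projecting onto them is expensive, so a method must work with the values and gradients of the constraint functions.

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{\vx\in\RR^n}\max_{\vy\in\RR^m}\ \Phi(\vx,\vy):=F(\vx,\vy)+g(\vx)-h(\vy),\quad\text{s.t.}\quad \vc(\vx)\le\vzero,\quad \vp(\vy)\le\vzero,
\end{equation}
where $F$ is smooth and convex-concave, $g$ and $h$ are convex with bounded domains, and the maps $\vc:\RR^n\to\RR^q$ and $\vp:\RR^m\to\RR^r$ have smooth convex components. An \emph{$\vx$-call} evaluates $\nabla_{\vx}F$, $\vc$, its Jacobian, and a proximal mapping of $g$. A \emph{$\vy$-call} does the same for $\nabla_{\vy}F$, $\vp$, and $h$.

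The main theorem of Xu and Ying \cite[Theorem~3.8]{XY} says that, if $F$ is $\mu_F$-strongly concave in $\vy$, their method finds an $\eps$-KKT point with
\begin{equation}\label{eq:XY}
\cO\big(\eps^{-1}\ln^2\tfrac1\eps\big)\ \ \vx\text{-calls}\qquad\text{and}\qquad \tilde{\cO}\big(\eps^{-1}\mu_F^{-1/2}\big)\ \ \vy\text{-calls}.
\end{equation}
They deduce the same orders for a primal $\eps$-optimal solution, and the orders $\tilde{\cO}(\eps^{-1})$ and $\tilde{\cO}(\eps^{-3/2})$ without strong concavity. Our purpose is to prove these complexity bounds simply.

\subsection{Motivating Applications}
Two instances of \eqref{eq:problem} are developed in \cite{XY}. In fair AUC maximization, the constraints limit the covariance between the score of a classifier and a sensitive attribute. In robust portfolio selection \cite{GI}, an adversary picks the mean returns, and a convex constraint limits the worst-case variance.

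\subsection{Related Work}
We review work on constrained minimax problems and then on monotone inclusions, from which our algorithm is taken.

\subsubsection{Minimax Problems with Functional Constraints}
The method of \cite{XY} has three nested loops: a proximal augmented Lagrangian method (PALM) \cite{Rock,LZ}, an inexact accelerated proximal gradient method (iAPG) for its subproblems, and an inner maximization for each inexact gradient. The proof bounds the two multiplier sequences separately and tracks the errors through all three loops. It imports the analysis of iAPG and part of the outer analysis.

Lu and Mei \cite{LM} treat the KKT system of a conic constrained saddle point problem as a monotone inclusion with a locally Lipschitz operator. They solve a sequence of regularized inclusions by an extrapolation method and obtain the complexity $\cO(\eps^{-1}\ln\frac1\eps)$. Once a KKT point is known to exist, their result already gives the orders in \eqref{eq:XY}, even without strong concavity. It is the closest earlier complexity result that we know. The KKT operator is also used in \cite{BDK} for variational inequalities with functional constraints.

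\subsubsection{Anchored Methods for Monotone Inclusions}
Anchoring is due to Halpern \cite{Halpern}, and Yoon and Ryu \cite{YR} combined it with extragradient steps. We use the fast extragradient method of Lee and Kim \cite{LK}, in the composite form of Cai, Oikonomou, and Zheng \cite{COZ}. Its version with variable step sizes, together with the potential in Lemma~\ref{lem:potential}, appears in Sun, Zhang, and Zhao \cite[Algorithm~1 and Proposition~2]{SZZ} and in Jiang and Yoon \cite[Lemma~3.2]{JY}. Neither the iteration nor the potential is new here.

The KKT operator of \eqref{eq:problem} is in general not globally Lipschitz, so an $\cO(1/k)$ rate requires a bound on the multiplier iterates. One could first prove that a KKT point exists and then use \cite[Proposition~3]{SZZ}, which bounds the iterates by summing the extragradient errors and solving a second recursion. The argument below replaces both steps by the single estimate \eqref{eq:key}. The general idea of bounding multiplier iterates with a Slater point is well known; see \cite{NO} and \cite[Lemma~3.1]{XY}.

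\subsection{Contributions}
Our contribution is a short analysis. \emph{First}, we prove that a single-loop method finds an $\eps$-KKT point with $\cO(\eps^{-1})$ calls of each kind (Theorem~\ref{thm:main}). It needs no strong concavity and no knowledge of any problem constant. Since $\mu_F$ is at most the Lipschitz constant of $\nabla F$, this improves both bounds in \eqref{eq:XY}, as well as the bounds for the convex-concave case. The proof uses only elementary convexity, and it does not presuppose a saddle point or optimal multipliers. \emph{Second}, we show that every $\eps$-KKT point is primal $\cO(\eps)$-optimal, however it was computed (Theorem~\ref{thm:primal}). \emph{Third}, because the theorem in \cite{XY} is stated for PALM, the appendix proves \eqref{eq:XY} for that method too, including the analysis of iAPG. There we track orders and not the explicit constants of \cite{XY}. The main text does not depend on the appendix.

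\subsection{Notations and Definitions}
Vector norms are Euclidean and matrix norms are spectral. We write $\vJ_{\vc}$ for the Jacobian of $\vc$ and $[\cdot]_+$ for the componentwise positive part. The two solution concepts are those of \cite{XY}.

\begin{definition}[$\eps$-KKT point]\label{def:kkt}
A pair $(\vx,\vy)$ is an $\eps$-KKT point of \eqref{eq:problem} if, for some $\vz\ge\vzero$ and $\vu\ge\vzero$,
\begin{align*}
&\dist\big(\vzero,\nabla_{\vx}F(\vx,\vy)+\partial g(\vx)+\vJ_{\vc}(\vx)^\top\vz\big)\le\eps,&&\|[\vc(\vx)]_+\|\le\eps,&&\textstyle\sum_i|z_ic_i(\vx)|\le\eps,\\
&\dist\big(\vzero,\nabla_{\vy}F(\vx,\vy)-\partial h(\vy)-\vJ_{\vp}(\vy)^\top\vu\big)\le\eps,&&\|[\vp(\vy)]_+\|\le\eps,&&\textstyle\sum_i|u_ip_i(\vy)|\le\eps.
\end{align*}
\end{definition}

\begin{definition}[primal $\eps$-optimal point]\label{def:primal}
Let $P(\vx)=\max_{\vy}\{\Phi(\vx,\vy):\vp(\vy)\le\vzero\}$, and let $\vx^*$ minimize $P$ subject to $\vc(\vx)\le\vzero$. A point $\vx$ is primal $\eps$-optimal if $|P(\vx)-P(\vx^*)|\le\eps$ and $\|[\vc(\vx)]_+\|\le\eps$.
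\end{definition}

\section{Technical Assumptions and Algorithm}
We group the variables and constraints as
\[
\vs=(\vx,\vy),\qquad \vlam=(\vz,\vu),\qquad \vw=(\vs,\vlam),\qquad \vC(\vs)=(\vc(\vx),\vp(\vy)),
\]
and put $S=\dom(g)\times\dom(h)$ and $W=S\times\RR^{q+r}_+$. Our assumptions are Assumptions~1 and~2 of \cite{XY}.

\begin{assumption}\label{as:1}
{\rm(i)} $F$ is convex in $\vx$ and concave in $\vy$, and $\nabla F$ is $L_F$-Lipschitz on $\RR^{n+m}$.
{\rm(ii)} $g$ and $h$ are proper, closed, and convex, and each is Lipschitz on its domain, which is bounded.
{\rm(iii)} The components of $\vC$ are convex, and $\vJ_{\vC}$ is $L_C$-Lipschitz on $\RR^{n+m}$.
\end{assumption}

\begin{assumption}[Slater's condition]\label{as:2}
Some $\vs_{\feas}\in S$ satisfies $\kappa:=\min_i\big(-C_i(\vs_{\feas})\big)>0$.
\end{assumption}

\subsection{Algorithmic Framework}
Let $H(\vw)=g(\vx)+h(\vy)$ on $W$ and $H=+\infty$ elsewhere. The KKT conditions of \eqref{eq:problem} read $\vzero\in T(\vw)$, where $T=G+\partial H$ and
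\[
G(\vw)=\big(\nabla_{\vx}F(\vx,\vy)+\vJ_{\vc}(\vx)^\top\vz,\ \ -\nabla_{\vy}F(\vx,\vy)+\vJ_{\vp}(\vy)^\top\vu,\ \ -\vc(\vx),\ \ -\vp(\vy)\big).
\]
Algorithm~\ref{alg:main} is the anchored extragradient method for this inclusion.

\begin{algorithm}[H]
\caption{Anchored extragradient method for \eqref{eq:problem}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eps>0$, $\vs^0\in S$, and $a_0>0$.
\State \textbf{Set:} $\vw^0=(\vs^0,\vzero)$, $\vv^0=\vzero$, $A_0=0$, and $a=a_0$.
\For{$k=0,1,\ldots$}
\State\label{line:trial} Let $\theta=A_k/(A_k+a)$ and compute
\[
\vm=\vw^0+\theta(\vw^k-\vw^0),\qquad \hat{\vw}=\vm-a\theta\vv^k,\qquad \vw^+=\prox_{aH}\big(\vm-aG(\hat{\vw})\big).
\]
\State\label{line:test} \textbf{if} $a\|G(\vw^+)-G(\hat{\vw})\|>\|\vw^+-\hat{\vw}\|$, \textbf{then} halve $a$ and go to Line~\ref{line:trial}.
\State Let $\vw^{k+1}=\vw^+$, $\ \vv^{k+1}=G(\vw^+)-G(\hat{\vw})+(\vm-\vw^+)/a$, and $A_{k+1}=A_k+a$.
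\State \textbf{if} $\max\{1,\|\vlam^{k+1}\|\}\,\|\vv^{k+1}\|\le\eps$, \textbf{then} return $\vw^{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

One pass through Lines~\ref{line:trial}--\ref{line:test} is called a \emph{trial}. Since $\prox_{aH}$ splits into $\prox_{ag}$, $\prox_{ah}$, and $[\cdot]_+$, a trial costs at most two calls of each kind. The optimality condition of the proximal step gives
\[
\vv^k\in T(\vw^k)\quad\text{for all }k\ge1.
\]

\section{Complexity Analysis}
Assumptions~\ref{as:1}--\ref{as:2} are in force throughout. Strong concavity is not used, so one analysis covers both cases.

\subsection{Preliminary Lemmas}
The set $S$ is compact by Assumption~\ref{as:1}(ii). Let $D$ be its diameter, let $\ell$ be a Lipschitz constant of $\Phi$ on $S$, and let $M=\max_{\vs\in S}\|\vJ_{\vC}(\vs)\|$. The first lemma collects three standard properties of the KKT operator.

\begin{lemma}\label{lem:basic}
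Let $\vw\in W$.
\begin{enumerate}
\item[\rm(a)] For all $\vv\in T(\vw)$ and $\vw'\in W$,
\begin{equation}\label{eq:gap}
\ip{\vv}{\vw-\vw'}\ge\Phi(\vx,\vy')-\Phi(\vx',\vy)+\ip{\vlam'}{\vC(\vs)}-\ip{\vlam}{\vC(\vs')}.
\end{equation}
In particular, $T$ is monotone.
\item[\rm(b)] If $\vv\in T(\vw)$ and $\max\{1,\|\vlam\|\}\|\vv\|\le\eps$, then $\vs$ is an $\eps$-KKT point with multipliers $\vlam$.
\item[\rm(c)] If $\|\hat{\vw}-\vw^0\|\le\varrho$, then $\|G(\vw)-G(\hat{\vw})\|\le(L_F+2M+2L_C\varrho)\|\vw-\hat{\vw}\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Convexity, concavity, and $\vlam\ge\vzero$ give
\begin{align*}
\ip{\vv-G(\vw)}{\vw-\vw'}&\ge g(\vx)-g(\vx')+h(\vy)-h(\vy'),\\
\ip{\nabla_{\vx}F(\vx,\vy)}{\vx-\vx'}-\ip{\nabla_{\vy}F(\vx,\vy)}{\vy-\vy'}&\ge F(\vx,\vy')-F(\vx',\vy),\\
\ip{\vJ_{\vC}(\vs)^\top\vlam}{\vs-\vs'}-\ip{\vC(\vs)}{\vlam-\vlam'}&\ge\ip{\vlam'}{\vC(\vs)}-\ip{\vlam}{\vC(\vs')}.
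\end{align*}
Their sum is \eqref{eq:gap}. The right side of \eqref{eq:gap} changes sign when $\vw$ and $\vw'$ are exchanged, so $T$ is monotone.

(b) The $\vs$-block of $\vv$ gives the two stationarity conditions. Its $\vlam$-block $\vv_{\vlam}$ satisfies $C_i(\vs)\le-(\vv_{\vlam})_i$, with equality if $\lambda_i>0$. Hence $\|[\vC(\vs)]_+\|\le\|\vv\|$ and $\sum_i|\lambda_iC_i(\vs)|\le\|\vlam\|\|\vv\|$.

(c) The segment from $\vs$ to $\hat{\vs}$ stays within distance $\varrho$ of $S$, so $\|\vC(\vs)-\vC(\hat{\vs})\|\le(M+L_C\varrho)\|\vs-\hat{\vs}\|$. Since $\|\hat{\vlam}\|\le\varrho$, we also have $\|\vJ_{\vC}(\vs)^\top\vlam-\vJ_{\vC}(\hat{\vs})^\top\hat{\vlam}\|\le M\|\vlam-\hat{\vlam}\|+L_C\varrho\|\vs-\hat{\vs}\|$. The remaining part of $G$ is $L_F$-Lipschitz.
\end{proof}

The second lemma is the potential inequality of \cite{LK,COZ,SZZ,JY}. We prove it by squaring the acceptance test.

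\begin{lemma}\label{lem:potential}
Every iterate of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:potential}
E_k:=\tfrac{A_k}{2}\|\vv^k\|^2+\ip{\vv^k}{\vw^k-\vw^0}\le0.
\end{equation}
\end{lemma}

\begin{proof}
Clearly $E_0=0$. For the accepted trial of iteration $k$, put $\vd=\vw^{k+1}-\vm$. The test in Line~\ref{line:test} says that $\|\vd+a\vv^{k+1}\|\le\|\vd+a\theta\vv^k\|$. Squaring and dividing by $2a$ gives
\begin{align*}
0&\ge\tfrac a2\big(\|\vv^{k+1}\|^2-\theta^2\|\vv^k\|^2\big)+\ip{\vv^{k+1}-\theta\vv^k}{\vd}\\
&=(1-\theta)(E_{k+1}-\theta E_k)+\theta\ip{\vv^{k+1}-\vv^k}{\vw^{k+1}-\vw^k}.
\end{align*}
The equality follows by substituting $\vd=(\vw^{k+1}-\vw^0)-\theta(\vw^k-\vw^0)$, $a=(1-\theta)A_{k+1}$, and $a\theta=(1-\theta)A_k$. The last term vanishes for $k=0$, where $\theta=0$, and is nonnegative for $k\ge1$ by monotonicity. Thus $E_{k+1}\le\theta E_k$.
\end{proof}

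\subsection{Iteration Complexity}
The following constants are independent of $\eps$ and are used only in the analysis:
\[
L(\varrho)=\max\Big\{\frac1{a_0},\,2(L_F+2M+2L_C\varrho)\Big\},\qquad
\Lambda=\max\Big\{1,\,\frac{2\ell D+D^2L(0)}{2\kappa}\Big\},\qquad R=D+\Lambda.
\]

\begin{theorem}[Total complexity]\label{thm:main}
Under Assumptions~\ref{as:1}--\ref{as:2}, for every $\eps>0$, Algorithm~\ref{alg:main} returns an $\eps$-KKT point of \eqref{eq:problem}, together with its multipliers, after at most
\[
\Big\lceil\frac{2\Lambda R\,L(2R)}{\eps}\Big\rceil+\log_2\big(a_0L(2R)\big)
\]
trials. In particular, it makes $\cO(\eps^{-1})$ $\vx$-calls and $\cO(\eps^{-1})$ $\vy$-calls.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(c), if a trial with $\|\hat{\vw}-\vw^0\|\le\varrho$ is rejected, then the halved step size is still at least $1/L(\varrho)$. In iteration $0$ we have $\hat{\vw}=\vw^0$, so this iteration ends with $A_1\ge1/L(0)$.

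Now consider any iterate with $k\ge1$. Take $\vw'=(\vs_{\feas},\vzero)$ in \eqref{eq:gap}, and then use \eqref{eq:potential} and $\|\vw^0-\vw'\|\le D$:
\begin{equation}\label{eq:key}
\kappa\|\vlam^k\|-\ell D\ \le\ \ip{\vv^k}{\vw^k-\vw'}\ \le\ D\|\vv^k\|-\frac{A_k}{2}\|\vv^k\|^2\ \le\ \frac{D^2}{2A_k}\ \le\ \frac{D^2L(0)}{2}.
\end{equation}
Hence $\|\vlam^k\|\le\Lambda$ and $\|\vw^k-\vw^0\|\le R$. By \eqref{eq:potential} and the Cauchy--Schwarz inequality, $A_k\|\vv^k\|\le2R$. Every trial of iteration $k$ therefore satisfies
\[
\|\hat{\vw}-\vw^0\|=\|\theta(\vw^k-\vw^0)-(1-\theta)A_k\vv^k\|\le2R.
\]
So $a$ never falls below $1/L(2R)$, and at most $\log_2(a_0L(2R))$ trials are rejected in the whole run. Moreover $A_k\ge k/L(2R)$, which gives $\|\vv^k\|\le2RL(2R)/k$. The stopping test thus holds once $k\ge2\Lambda RL(2R)/\eps$, and the output is an $\eps$-KKT point by Lemma~\ref{lem:basic}(b).
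\end{proof}

Primal optimality follows from \eqref{eq:gap} and the classical device of restoring feasibility by a short move toward the Slater point \cite{Robinson}.

\begin{theorem}\label{thm:primal}
Under Assumptions~\ref{as:1}--\ref{as:2}, if $(\vx,\vy)$ is an $\eps$-KKT point of \eqref{eq:problem}, then $\vx$ is primal $\eps_P$-optimal with $\eps_P=(2+2D+\ell D/\kappa)\,\eps$.
\end{theorem}

\begin{proof}
The bound on $\|[\vc(\vx)]_+\|$ is part of Definition~\ref{def:kkt}. By convexity, the point $\bar{\vs}=(\kappa\vs+\eps\vs_{\feas})/(\kappa+\eps)\in S$ satisfies $\vC(\bar{\vs})\le\vzero$, and $\|\bar{\vs}-\vs\|\le D\eps/\kappa$. As a maximum of $\ell$-Lipschitz functions, $P$ is $\ell$-Lipschitz on $\dom(g)$. Hence
\[
P(\vx^*)\le P(\bar{\vx})\le P(\vx)+\ell D\eps/\kappa.
\]
For the other direction, Definition~\ref{def:kkt} provides $\vlam\ge\vzero$ and $\vv=(\vv_{\vs},-\vC(\vs))\in T(\vs,\vlam)$ with $\|\vv_{\vs}\|\le2\eps$ and $|\ip{\vlam}{\vC(\vs)}|\le2\eps$. Let $\vy'$ attain the maximum that defines $P(\vx)$. Since $\vC(\vx^*,\vy')\le\vzero$, inequality \eqref{eq:gap} at $\vw'=(\vx^*,\vy',\vzero)$ gives
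\[
P(\vx)-\Phi(\vx^*,\vy)\le\ip{\vv}{\vw-\vw'}\le2D\eps+2\eps.
\]
Finally, $\Phi(\vx^*,\vy)\le\Phi(\vx^*,\bar{\vy})+\ell D\eps/\kappa\le P(\vx^*)+\ell D\eps/\kappa$.
\end{proof}

After rescaling $\eps$ by a constant, Algorithm~\ref{alg:main} therefore also finds a primal $\eps$-optimal solution with $\cO(\eps^{-1})$ calls.

\section{Concluding Remarks}
The complexity $\cO(\eps^{-1})$ for \eqref{eq:problem} follows by combining the convexity inequality \eqref{eq:gap} with the anchoring inequality \eqref{eq:potential} at a Slater point. Xu and Ying asked whether their $\tilde{\cO}(\eps^{-3/2})$ bound on $\vy$-calls can be lowered to $\tilde{\cO}(\eps^{-1})$. A positive answer is already implicit in \cite{LM}, and Theorem~\ref{thm:main} gives it without a logarithmic factor. We have not optimized the dependence on the Slater margin $\kappa$.

\appendix

\section{Inexact Accelerated Proximal Gradient Method}\label{app:iapg}
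The two appendices prove \eqref{eq:XY} for the particular method of \cite{XY}. We begin with its subroutine, whose properties are quoted without proof in \cite[Theorem~A.1]{XY} from a note of Xu. Our proof is Nesterov's estimate sequence argument \cite{Nes}, with the errors absorbed in the manner of \cite{SLB}. The symbols $a$, $A_k$, and $L$ have new meanings from here on.

Let $f=\psi+\phi$ have minimizer $\vd^*$. Here $\phi$ is closed and $\mu$-strongly convex, while $\psi$ is finite, convex, and differentiable at the points of $\dom(\phi)$, with
\begin{equation}\label{eq:coco}
\|\nabla\psi(\vb)-\nabla\psi(\vd)\|^2\le L_\psi\ip{\nabla\psi(\vb)-\nabla\psi(\vd)}{\vb-\vd},\qquad\forall\,\vb,\vd\in\dom(\phi).
\end{equation}
The method takes a tolerance $\eta>0$ and parameters $L_{\min}>0$ and $\gamma_u,\gamma_d>1$. It starts from $\vd^0=\vpi^0\in\dom(\phi)$, $A_0=0$, $\Gamma_0=\frac12\|\cdot-\vd^0\|^2$, and $L=L_{\min}$. (Any initial $L$ between $L_{\min}$ and the $\bar L$ below works equally well.) A trial of iteration $k$ computes $a>0$, $\vb$, $\omega$, $\vd$, and $\vxi$ from
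\begin{gather*}
\frac{a^2}{A_k+a}=\frac{2(1+\mu A_k)}{L},\qquad \vb=\frac{A_k\vd^k+a\vpi^k}{A_k+a},\qquad \omega=\min\Big\{\frac\eta8,\frac{\mu\eta}{(k+1)^2\max\{1,A_k+a\}}\Big\},\\
\vd=\prox_{\phi/L}\big(\vb-\tilde\nabla\psi(\vb)/L\big),\qquad \vxi=\tilde\nabla\psi(\vd)-\tilde\nabla\psi(\vb)+L(\vb-\vd),
\end{gather*}
where $\tilde\nabla\psi$ is the gradient up to an error of norm at most $\omega$. The trial is repeated with $L\leftarrow\gamma_uL$ until
\begin{equation}\label{eq:ls}
\|\vxi\|^2/L-\ip{\vxi}{\vb-\vd}\le6\omega\|\vb-\vd\|+4\omega^2/L.
\end{equation}
Then one sets $\vd^{k+1}=\vd$, $A_{k+1}=A_k+a$, $L\leftarrow\max\{L_{\min},L/\gamma_d\}$, and
\[
\Gamma_{k+1}=\Gamma_k+a\big(\psi(\vd)+\ip{\tilde\nabla\psi(\vd)}{\cdot-\vd}+\phi\big),\qquad \vpi^{k+1}=\operatorname{argmin}\Gamma_{k+1}.
\]
The method returns $\vd$ if $\|\vxi\|\le\eta/2$. Since $\vxi\in\tilde\nabla\psi(\vd)+\partial\phi(\vd)$, the output satisfies $\dist(\vzero,\partial f(\vd))\le\eta$. The next lemma also covers the \emph{exact version}, in which $\omega=0$.

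\begin{lemma}\label{lem:iapg}
Let $\bar L\ge\max\{\gamma_uL_\psi,L_{\min},\mu\}$ and $B=\|\vd^0-\vd^*\|^2/\mu+\eta^2(\bar L+1/L_{\min})$. The following hold, with constants depending only on $\gamma_u$ and $\gamma_d$.
\begin{enumerate}
\item[\rm(a)] $\delta_k:=\max\{\|\vd^k-\vd^*\|,\|\vpi^k-\vd^*\|\}=\cO\big(\sqrt{B\bar L}/k\big)$ for $k\ge1$.
\item[\rm(b)] $A_k=\cO(B\bar L^2/\eta^2)$ unless iteration $k$ is the last.
\item[\rm(c)] Each iteration has $\cO(\ln(2\bar L/L_{\min}))$ trials, and the total number of trials is
\[
\cO\Big(\sqrt{\bar L/\mu}\,\ln\big(2+B\bar L^3/\eta^2\big)+\ln\big(\bar L/L_{\min}\big)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With $\Delta=\tilde\nabla\psi(\vb)-\tilde\nabla\psi(\vd)$, the left side of \eqref{eq:ls} equals $\|\Delta\|^2/L-\ip{\Delta}{\vb-\vd}$. Suppose $L\ge L_\psi$. By \eqref{eq:coco}, this quantity is nonpositive for exact gradients, and an error of norm $2\omega$ in $\Delta$ adds at most the right side of \eqref{eq:ls}. So $L\le\bar L$ always. Consequently one iteration has $\cO(\ln(2\bar L/L_{\min}))$ trials, and the first $k$ iterations have $\cO(k+\ln(\bar L/L_{\min}))$. Also $\sqrt{A_{k+1}}-\sqrt{A_k}\ge a/(2\sqrt{A_{k+1}})\ge\sqrt{(1+\mu A_k)/(2\bar L)}$, so
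\begin{equation}\label{eq:growth}
\sqrt{2\bar LA_k}\ge\max\Big\{k,\ \big(1+\sqrt{\mu/(2\bar L)}\big)^{k-1}\Big\},\qquad k\ge1.
\end{equation}

Let $V_k=A_k(f(\vd^k)-f(\vd^*))+\Gamma_k(\vd^*)-\Gamma_k(\vpi^k)$. Since $f$ and $\Gamma_k$ are strongly convex with moduli $\mu$ and $1+\mu A_k$, we have $V_k\ge\mu A_k\delta_k^2/2$. For the accepted trial,
\begin{align*}
\Gamma_{k+1}(\vpi^{k+1})&\ge\Gamma_k(\vpi^k)+af(\vd)+a\ip{\vxi}{\vpi^k-\vd}-A_{k+1}\|\vxi\|^2/L,\\
\Gamma_{k+1}(\vd^*)&\le\Gamma_k(\vd^*)+af(\vd^*)+a\omega\|\vd-\vd^*\|,\\
f(\vd)&\le f(\vd^k)-\ip{\vxi}{\vd^k-\vd}+\omega\|\vd^k-\vd\|.
\end{align*}
The first line comes from minimizing the minorant $\Gamma_k(\vpi^k)+\frac{1+\mu A_k}{2}\|\cdot-\vpi^k\|^2+af(\vd)+a\ip{\vxi}{\cdot-\vd}$ of $\Gamma_{k+1}$. The other two follow from convexity. Writing $\bar\delta_k=\max_{i\le k}\delta_i$ and using \eqref{eq:ls}, we obtain
\[
V_{k+1}-V_k\le A_{k+1}\Big(\frac{\|\vxi\|^2}{L}-\ip{\vxi}{\vb-\vd}+2\omega\bar\delta_{k+1}\Big)\le\frac{\mu\eta}{(k+1)^2}\Big(14\bar\delta_{k+1}+\frac{\eta}{2L_{\min}}\Big).
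\]
Summation gives $A_k\delta_k^2\le2B+56\eta\bar\delta_k$. By \eqref{eq:growth} and $\delta_0^2\le B\bar L$, it follows that $\bar\delta_k^2\le2\bar L(2B+56\eta\bar\delta_k)$. Since $\eta^2\bar L\le B$, this yields $\bar\delta_k=\cO(\sqrt{B\bar L})$ and then $A_k\delta_k^2=\cO(B)$. Together with \eqref{eq:growth}, this proves (a). For $k\ge1$,
\[
\|\vxi\|\le2\bar L(\delta_k+\delta_{k+1})+\eta/4=\cO\big(\bar L\sqrt{B/A_k}\big)+\eta/4,
\]
which proves (b). Comparing (b) with \eqref{eq:growth} bounds the number of iterations and completes (c).
\end{proof}

\section{Complexity of the Proximal Augmented Lagrangian Method}
Suppose now that $F(\vx,\cdot)$ is $\mu_F$-strongly concave for every $\vx\in\dom(g)$. Fix positive $\beta_y,\beta_0,\rho_0,\eta_0,\underline L$ and $\tau>\sigma>1$, and let $\beta_t=\beta_0\sigma^t$, $\rho_t=\rho_0\sigma^{-t}$, and $\eta_t=\eta_0\tau^{-t}$. With $\vchi=(\vx,\vu)$, define
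\begin{gather*}
Q(\vchi,\vy)=F(\vx,\vy)-h(\vy)-\frac{\|[\vu+\beta_y\vp(\vy)]_+\|^2-\|\vu\|^2}{2\beta_y},\qquad \Psi(\vchi)=\max_{\vy}Q(\vchi,\vy),\\
\psi_t(\vchi)=\Psi(\vchi)+\frac{\|[\vz^t+\beta_t\vc(\vx)]_+\|^2}{2\beta_t},\qquad \phi_t(\vchi)=g(\vx)+\frac{\rho_t}{2}\|\vchi-\vchi^t\|^2.
\end{gather*}
Let $\vy(\vchi)$ denote the maximizer, and let $M_p$ bound $\|\vJ_{\vp}\|$ on $\dom(h)$. An \emph{inner solve} at $\vchi$ applies the exact version of iAPG to $-Q(\vchi,\cdot)$, with $\phi=h+\frac{\mu_F}{2}\|\cdot\|^2$ and $L_{\min}=\underline L$. With tolerance $\mu_F\delta$, it returns a point within distance $\delta$ of $\vy(\vchi)$.

The method of \cite{XY} starts from $\vx^0\in\dom(g)$ and $\vu^0,\vz^0\ge\vzero$. Its iteration $t$ is as follows.
\begin{enumerate}
\item Compute $\vchi^{t+1}$ by applying iAPG to $\psi_t+\phi_t$ from $\vchi^t$, with $(\mu,\eta,L_{\min})=(\rho_t,\eta_t,\underline L\sigma^t)$. Here $\tilde\nabla\Psi(\vchi)=\nabla_{\vchi}Q(\vchi,\vy)$, where $\vy$ comes from an inner solve with tolerance $\mu_F\omega/(L_F+M_p)$.
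\item Compute $\vy^{t+1}$ by an inner solve at $\vchi^{t+1}$ with tolerance $\mu_F\min\{\eps,\eta_t\}$.
\item Put $\vz^{t+1}=[\vz^t+\beta_t\vc(\vx^{t+1})]_+$ and $\tilde{\vu}^{t+1}=[\vu^{t+1}+\beta_y\vp(\vy^{t+1})]_+$. Stop if $(\vx^{t+1},\vy^{t+1})$ is an $\eps$-KKT point with these multipliers.
\end{enumerate}

We work in the range $\eps=\cO(\mu_F)$, which contains both fixed $\mu_F$ and $\mu_F$ proportional to $\eps$. This range is also implicit in \cite{XY}, where a factor $\sqrt{(\mu_F^{-1}+\eps^{-1})/\eps}$ is counted as $\cO(\eps^{-1})$ to reach \eqref{eq:XY}.

\begin{theorem}\label{thm:palm}
Suppose that Assumptions~\ref{as:1}--\ref{as:2} and strong concavity hold, that $0<\eps\le\frac12$, and that $\eps=\cO(\mu_F)$. Then the method above returns an $\eps$-KKT point after $\cO(\eps^{-1}\ln^2\frac1\eps)$ $\vx$-calls and $\cO(\eps^{-1}\mu_F^{-1/2}\ln^4\frac1\eps)$ $\vy$-calls, with constants independent of $\eps$ and $\mu_F$.
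\end{theorem}

\begin{proof}
\emph{Smoothness.} We have $\nabla_{\vchi}Q=(\nabla_{\vx}F(\vx,\vy),\min\{\vu/\beta_y,-\vp(\vy)\})$. Thus $Q(\cdot,\vy)$ and $\Psi$ are convex. On $\RR^{n+r}\times\dom(h)$, this gradient is $(L_F+M_p)$-Lipschitz in $\vy$ and jointly Lipschitz with constant $L_Q=L_F+M_p+1/\beta_y$. For $\vx\in\dom(g)$, $\bar{\vy}=\vy(\vchi)$, and all $\ve$ and $\vy$, strong concavity gives
\[
Q(\vchi+\ve,\vy)\le\Psi(\vchi)-\tfrac{\mu_F}{2}\|\vy-\bar{\vy}\|^2+\ip{\nabla_{\vchi}Q(\vchi,\bar{\vy})}{\ve}+L_Q\|\vy-\bar{\vy}\|\|\ve\|+\tfrac{L_Q}{2}\|\ve\|^2.
\]
Maximizing over $\vy$ gives a quadratic upper bound for $\Psi$ at $\vchi$ with constant $L_Q+L_Q^2/\mu_F$. Since $\Psi$ is convex, $\nabla\Psi(\vchi)=\nabla_{\vchi}Q(\vchi,\bar{\vy})$. In particular, the inexact gradients have error at most $\omega$.

The usual proof of \eqref{eq:coco} uses only convexity and the quadratic upper bounds at $\vb$ and $\vd$, for the displacements $\pm(\nabla\psi(\vb)-\nabla\psi(\vd))/L_\psi$. It therefore applies to $\Psi$. It also applies to a convex function of $\vx$ or of $\vy$ whose gradient is $L_\psi$-Lipschitz within distance $D$ of $\dom(g)$ or $\dom(h)$. The constants in \eqref{eq:coco} add under sums. Hence we may take $L_\psi=\cO(\mu_F^{-1}+\beta_t+\|\vz^t\|)$ for $\psi_t$, and $L_\psi=\cO(1+\|\vu\|)$ for an inner solve at $(\vx,\vu)$. By Lemma~\ref{lem:iapg}, all calls to iAPG terminate.

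\emph{Outer loop.} We use the proximal point argument of Rockafellar \cite{Rock}. By the proof of Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} without its stopping test has bounded iterates and $\vv^k\to\vzero$. The graph of $T$ is closed, so a cluster point $\vw^*$ satisfies $\vzero\in T(\vw^*)$ and $\|\vlam^*\|\le\Lambda$.

Let $\bar{\vy}=\vy(\vchi^{t+1})$ and $\bar{\vu}=[\vu^{t+1}+\beta_y\vp(\bar{\vy})]_+$. The stopping rule of iAPG, the optimality of $\bar{\vy}$, and the optimality conditions of the two projections give a vector $\vv=(\vv_x,\vzero,\vv_z,\vv_u)\in T(\vx^{t+1},\bar{\vy},\vz^{t+1},\bar{\vu})$ with
\[
\|(\vv_x,\vv_u)-\rho_t(\vchi^t-\vchi^{t+1})\|\le\eta_t,\qquad \vv_z=\frac{\vz^t-\vz^{t+1}}{\beta_t},\qquad \vv_u=\frac{\vu^{t+1}-\bar{\vu}}{\beta_y}.
\]
Put $\vr^t=(\vx^t-\vx^*,\ \vu^t-\vu^*,\ (\vz^t-\vz^*)/\sqrt{\rho_0\beta_0})$. Monotonicity, $\ip{\vv_u}{\vu^{t+1}-\bar{\vu}}\ge0$, and $\rho_t\beta_t=\rho_0\beta_0$ imply
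\begin{align*}
0&\le\ip{\vv_x}{\vx^{t+1}-\vx^*}+\ip{\vv_z}{\vz^{t+1}-\vz^*}+\ip{\vv_u}{\vu^{t+1}-\vu^*}\\
&\le\rho_t\ip{\vr^t-\vr^{t+1}}{\vr^{t+1}}+\eta_t\|\vr^{t+1}\|.
\end{align*}
So $\|\vr^{t+1}\|\le\|\vr^t\|+\eta_t/\rho_t$. Since $\sum_t\eta_t/\rho_t<\infty$, both $\vchi^t$ and $\vz^t$ are $\cO(1)$. The same step with zero error shows that the exact minimizer of $\psi_t+\phi_t$ is $\cO(1)$.

It follows that $\|\vv\|=\cO(\sigma^{-t})$. Replace $(\bar{\vy},\bar{\vu})$ by $(\vy^{t+1},\tilde{\vu}^{t+1})$, and use the residual of the inner solve as the $\vy$-block. Since $\|\vy^{t+1}-\bar{\vy}\|\le\eta_t$, this gives an element of $T(\vx^{t+1},\vy^{t+1},\vz^{t+1},\tilde{\vu}^{t+1})$ within $(L_F+\mu_F+M_p)\eta_t$ of $\vv$. By Lemma~\ref{lem:basic}(b), the method stops once $\sigma^t$ exceeds a constant times $1/\eps$. Write $l=\ln\frac1\eps$. There are thus $\cO(l)$ outer iterations, and each has $\sigma^t=\cO(1/\eps)$ and $1/\eta_t\le\eps^{-\cO(1)}$.

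\emph{Oracle calls.} Fix $t$. Lemma~\ref{lem:iapg} applies to $\psi_t+\phi_t$ with $\bar L$, $B$, and $1/\mu$ all $\cO(1/\eps)$. So there are $K=\cO(l/\eps)$ trials in total, and $\cO(l)$ in each iteration. This proves the bound on $\vx$-calls.

We count the $\vy$-calls by the summation used in \cite{XY}. In iteration $k$ of iAPG, Lemma~\ref{lem:iapg}(a) gives $\|\vb\|=\cO\big(1+\frac1{\eps(k+1)}\big)$. The $\vu$-block of $\vd$ obeys the same bound, because it is a convex combination of $\vu^t$ and the $\vu$-block of $\vb-\tilde\nabla\psi_t(\vb)/L$, which is $\cO(1+\|\vb\|)$. The equation for $a$ gives $a=\cO(1+A_k)$. With Lemma~\ref{lem:iapg}(b), this shows that $A_k+a$ and $1/\omega$ are at most $\eps^{-\cO(1)}$ in every trial. By Lemma~\ref{lem:iapg}(c), an inner solve at $(\vx,\vu)$ therefore costs $\cO(l\sqrt{(1+\|\vu\|)/\mu_F})$ $\vy$-calls. Outer iteration $t$, including the computation of $\vy^{t+1}$, costs
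\[
\cO\Big(\frac{l^2}{\sqrt{\mu_F}}\sum_{k=1}^{K}\Big(1+\frac1{\sqrt{\eps k}}\Big)\Big)=\cO\Big(\frac{l^2}{\sqrt{\mu_F}}\big(K+\sqrt{K/\eps}\big)\Big)=\cO\Big(\frac{l^3}{\eps\sqrt{\mu_F}}\Big)
\]
$\vy$-calls. Summing over the $\cO(l)$ outer iterations completes the proof.
\end{proof}

In the convex-concave case, the method of \cite{XY} is run on $F-\frac\nu2\|\vy-\vy^0\|^2$, where $\vy^0\in\dom(h)$ and $\nu=\eps/(2\operatorname{diam}\dom(h))$. This changes $\nabla_{\vy}F$ by at most $\eps/2$ on $S$, so an $\frac\eps2$-KKT point of the perturbed problem is an $\eps$-KKT point of \eqref{eq:problem}. Theorem~\ref{thm:palm} with $\mu_F=\nu$ gives $\tilde{\cO}(\eps^{-1})$ $\vx$-calls and $\tilde{\cO}(\eps^{-3/2})$ $\vy$-calls. In both cases the output is primal $\cO(\eps)$-optimal by Theorem~\ref{thm:primal}.

\end{document}
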